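# A Sharp Complexity Threshold for Transient Stability of Unloaded Radial Angle-Droop Networks with Lossy Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates for distribution systems with lossy lines tend to be either conservative or expensive. One might hope that radial topology removes this trade-off. This paper shows that in the worst case it does not, and finds the exact disturbance size at which the difficulty begins.

We consider the constant-voltage angle-droop model at an unloaded setpoint, with arbitrary positive damping and $r/x$ ratios at most $\rho>0$. If no bus angle is displaced by more than $\arctan(1/\rho)$, every network returns to its setpoint. For any larger bound on the displacement, deciding whether it returns is PSPACE-complete. This holds on radial networks of bounded depth and unbounded degree, with polynomially bounded parameters, even when the answer is insensitive to inverse-polynomial noise. For lossless lines the same noise-insensitive problem takes polynomial time.

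## I. Introduction

Inverter-based resources expose distribution systems to large disturbances, and operators need to know which ones the system survives. For lossless lines this question is approached through energy functions. Lossy networks have no general energy function [1], and the substitutes include linear matrix inequalities (LMIs) [2], sums of squares [3] and neural Lyapunov functions [4].

Cui and Zhang [5] gave a modular certificate for the angle-droop model of [2], based on the passivity of individual buses and lines. They asked how large the stability region is and how much damping it costs. Like the other methods, theirs is a sufficient condition. It leaves open whether a scalable method could recognize all states that lie safely inside the true region. Radial networks are the natural place to expect one. Their equilibrium with small line angles is unique and can be computed recursively [6], and they have no cycles around which a signal could circulate.

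This paper proves that, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method does so, even for unloaded radial networks. It also locates the boundary. With $r/x\le\rho$, displacements up to $\arctan(1/\rho)$ are harmless for any positive damping. This follows from a standard maximum principle, of the kind used in [7]. Our contribution is that assessment is PSPACE-complete as soon as larger displacements are allowed, for every $\rho>0$.

Earlier hardness results for these networks concern equilibria. AC feasibility is NP-hard on trees [8], and so is finding nontrivial stable equilibria of weighted Kuramoto networks on general graphs [9]. Networks of neurons or oscillators are known to compute when they can be wired freely [10], [11], and general polynomial systems can require Lyapunov functions of very high degree [12].

A circuit cannot be wired on a tree, so we use a different mechanism. A lossy line held at an angle of $\pi/2$ couples its ends with opposite signs, which turns two first-order buses into a resonator. A star of resonators produces programmable echoes. One switching bus, driven by its own echoes, evaluates a whole Boolean network, and the outcome decides whether a slipped bus returns. The idea of computing with one nonlinear element and delays comes from [13], [14]. We keep the echoes apart using sets with distinct triple sums [15].

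## II. Model and Problem Formulation

### A. Angle-Droop Distribution Systems

Consider a connected network of $n$ buses with unit voltage magnitudes. As in [2], [5], bus $k$ obeys

$$\tau_k\dot\delta_k=-d_k(\delta_k-\delta_k^*)+p_k^*-\sum_{l=\{k,j\}}\big(g_l-g_l\cos\delta_{kj}+b_l\sin\delta_{kj}\big),\tag{1}$$

where $\delta_{kj}=\delta_k-\delta_j$, $\tau_k,d_k,b_l>0$ and $g_l\ge0$. Angles are real numbers, since the droop term is not periodic. The setpoint is *unloaded* if all $\delta_k^*$ are equal and $p^*=0$, which we assume throughout.

Let $x=\delta-\delta^*$, $\gamma_l=\arctan(g_l/b_l)$ and $h_\gamma(\theta)=\sin(\theta+\gamma)-\sin\gamma$. Then (1) becomes

$$\tau_k\dot x_k=-d_kx_k+\sum_{l=\{k,j\}}a_{kj}\,h_{\gamma_l}(x_j-x_k),\tag{2}$$

with $a_{kj}=a_{jk}=(g_l^2+b_l^2)^{1/2}$. Fix a rational bound $\rho\ge0$ on the ratios $g_l/b_l$, and put

$$\gamma=\arctan\rho,\qquad \beta_0=\pi/2-\gamma .$$

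**Lemma 1 (Safe Cube).** *If $\|x(0)\|_\infty\le\beta_0$, then $\|x(t)\|_\infty\le e^{-t\min_k d_k/\tau_k}\|x(0)\|_\infty$.*

*Proof.* We have $h_{\gamma_l}(\theta)=2\cos(\gamma_l+\theta/2)\sin(\theta/2)$, so $\theta h_{\gamma_l}(\theta)\ge0$ for $|\theta|\le2\beta_0$. At a bus where $|x_k|$ is largest, no line pushes outward. Hence $\frac{d}{dt}|x_k|\le-(d_k/\tau_k)|x_k|$ there. ∎

The width $2\beta_0$ equals the line margin in [5, Theorem 2] for $\alpha_l=1$, $g_l/b_l=\rho$ and no load.

### B. The Assessment Problem

We exclude hardness caused by extreme parameters or by states extremely close to the stability boundary. Fix a rational $\beta>0$ and a cube $\mathcal C=\{\|x\|_\infty\le r_0\}$ with rational $r_0\in(0,\beta_0)$. By Lemma 1, a trajectory converges to the setpoint exactly when it visits $\mathcal C$.

**Definition 1 (Problem $\mathrm{TSA}(\rho,\beta)$).** An instance consists of a network with rational data and $g_l/b_l\le\rho$, a rational state $x^0$ with $\|x^0\|_\infty\le\beta$, and an integer $\Lambda$ in unary such that $\tau_k,d_k,b_l\in[1/\Lambda,\Lambda]$.

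A *perturbed trajectory* starts within $1/\Lambda$ of $x^0$ and solves (2) with an added measurable force of size at most $1/\Lambda$ at each bus. The instance *recovers* if every perturbed trajectory visits $\mathcal C$, and *fails* if none does. Given that one of these holds, decide which.

**Theorem 1 (Complexity Threshold).**

1. *If $\beta\le\beta_0$, no instance of $\mathrm{TSA}(\rho,\beta)$ fails.*
2. *If $\rho>0$ and $\beta>\beta_0$, then $\mathrm{TSA}(\rho,\beta)$ is PSPACE-complete. It remains so on trees whose depth is bounded by a constant depending on $\rho$ and $\beta$.*
3. *If $\rho=0$, the problem is solvable in polynomial time for every $\beta$.*

For example, the threshold is $45^\circ$ when $r/x\le1$. Part 1 is Lemma 1. Part 3 and membership in PSPACE use standard arguments, given in the Appendix. Sections III–V prove hardness.

**Corollary 1.** *Let $\rho>0$ and $\beta>\beta_0$. Suppose every recovering radial instance has a polynomial-size certificate, and no failing instance has one. If certificates can be checked in polynomial time, then $\mathrm{PSPACE}=\mathrm{NP}$. If they can be checked in coNP, then $\mathrm{PSPACE}=\Sigma_2^p$.*

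*Proof.* Apply the reduction of Theorem 1, then guess and check a certificate. ∎

These are worst-case statements. The hard networks mix lossy and lossless lines, and contain high-degree and weakly damped buses. They satisfy the damping inequality of [5, Theorem 1] for small $\alpha_l$, because its right side vanishes as $\alpha_l\to0$. We make no hardness claim under the heavier damping that [5] requires for large $\alpha_l$.

## III. Modular Design of Subsystems

From now on $\rho>0$ and $\beta>\beta_0$. Constants may depend on $\rho$, $\beta$ and $r_0$.

### A. Directed Gains on a Tree

Let $N$ be the size of the problem being reduced, which we may assume is large. A positive quantity is *moderate* if it and its inverse are bounded by a fixed power of $N$. A *design* is a system (2) on a tree of bounded depth, with $0\le\gamma_l\le\gamma$ and moderate $n,\tau_k,d_k$. Each gain $a_{kj}$ is zero or moderate, and **$a_{kj}$ need not equal $a_{jk}$**.

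**Lemma 2 (Realization).** *Given a design, an initial state in $(-\beta,\beta)^n$ and a moderate $\eta>0$, there is a polynomial-size instance on the same tree whose perturbed trajectories solve the design with initial errors and added forces at most $\eta$.*

*Proof.* Replace zero gains by $\eta/(8n)$, which changes each force by at most $\eta/4$. Starting from a root, multiply each equation by a positive factor so that the two gains on every line agree. There are no cycles to obstruct this, and the factors are moderate because the depth is bounded. States and velocities are polynomially bounded. We may therefore round the data to inverse-polynomial accuracy, keeping $g_l/b_l\le\rho$, and take $\Lambda$ to be a large power of $N$. ∎

Lines are lossless unless stated otherwise, and gains not mentioned are zero. A *ground* is a leaf with $\dot x=-x$ and $x(0)=0$.

Four small parameters $\kappa,\varepsilon,\lambda,\eta$ are chosen in this order. Each is a negative power of $N$, with exponent large compared with all earlier choices. We write $O^*(\kappa)$ for a quantity bounded by $\kappa$ times a power of $N$ fixed before $\kappa$, and similarly $O^*(\varepsilon)$. Since $\eta$ is chosen last and the estimates below have moderate slack, we omit terms of order $\eta$.

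### B. Drivers

A *driver* is a path fed by a ground $x_0=0$:

$$\tau_j\dot x_j=-d_jx_j+h_\gamma(x_{j-1}-x_j),\qquad |x_j(0)|<\beta,\qquad j=1,\dots,m.$$

The next lemma is the only place where $\beta>\beta_0$ is needed.

**Lemma 3 (Arbitrary Waveforms).** *For every continuous $f:[0,T]\to(-\infty,\beta)$ and every $\epsilon>0$, some driver satisfies $\int_0^T|x_m-f|\,dt\le\epsilon$, and $\max_j|x_j(t)|\le\epsilon e^{-t}$ for $t\ge T$.*

*Proof.* Write $h=h_\gamma$. We prove the claim for measurable $f$ with values in $I_k=(-\beta-2k\beta_0,\beta)$, by induction on $k$. By density, we may take $f$ smooth with compact support in $(0,T)$.

For $k=0$, take $\tau_j=h'(0)T/m$ and $d_j=\tau_j/m$. Start on the functions $\bar x_j(t)=f(t+(m-j)T/m)$. They solve the equations for $\dot x_j$ up to a residual that is $O(1/m)$ and vanishes for $t\ge T$. Put

$$e_j(t)=(C/m)(1+3T/m)^je^{-t}.$$

At a first time when some $|x_j-\bar x_j|$ equals $e_j$, all arguments of $h$ are $O(1/m)$. The derivative of this error is then at most $-(3-o(1))e_j$ plus the residual. For large $C$, and then large $m$, this is less than $\dot e_j=-e_j$. So the errors stay below $e_j=O(e^{-t}/m)$.

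Now let $f$ take values in $I_{k+1}$. Since $I_k$ is longer than $2\beta_0$, at each time either $f$ or $f+2\beta_0$ lies in $I_k$, with a uniform margin. The function $h$ has simple zeros at $0$ and $2\beta_0$. For small $\tau$, there is therefore a measurable $u:[0,T]\to I_k$ with

$$h(u-f)=\tau(\dot f+f).$$

Approximate $u$ by a driver with accuracy $\epsilon'$. Append a bus with $d=\tau$, time constant $\tau$ and initial angle zero. By Gronwall's inequality it stays within $O(\epsilon')$ of $f$ on $[0,T]$. Afterwards it satisfies $\frac{d}{dt}|x|\le-|x|$ whenever it exceeds its input in absolute value. It is thus $O(\epsilon'e^{-t})$, and we take $\epsilon'$ small. ∎

We use only two fixed drivers, up to rescaling time. Each converges to an exponentially stable equilibrium, so perturbations of size $\eta$ change its trajectory by $O(\eta)$ for all time.

### C. Latches and Timers

Let $R\approx4.493$ solve $\tan R=R$, and put $d_0=-\cos R\approx0.217$. The function

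$$G(r)=-d_0r-\sin r$$

is negative for $r>0$, except for a nondegenerate double zero at $R$. A *latch* is a bus fed by a driver output $u$:

$$\tau\dot r=-d_0r+\sin\big(u(t/\tau)-r\big)+e(t),\qquad r(0)=0.\tag{3}$$

The driver makes it slip to just above $R$, where a very small force $e$ decides whether it stays.

**Lemma 4 (Latch).** *Fix $\Delta\in(0,0.1]$. There are a driver and constants $T,c,C>0$ such that, for small $\lambda$ and $|e|\le3\lambda$:*

1. *$-\Delta\le r\le R+\Delta$ at all times.*
2. *For $t\ge T\tau$, we have $|u(t/\tau)|\le e^{-t/\tau}$ and $r\le R+C(\tau/t+\sqrt\lambda)$.*
3. *$r>R$ for $T\tau\le t\le c\tau/\sqrt\lambda$.*

*The same holds for $-r$ with another driver.*

*Proof.* Take $\tau=1$. For large $T$, the path $\bar r=(R+\Delta/2)t/T$ satisfies $0<\dot{\bar r}+d_0\bar r<1$ on $[0,T]$. It solves (3) with $e=0$ and the negative input

$$f=\bar r+\arcsin(\dot{\bar r}+d_0\bar r)-2\pi.$$

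The negative input $-f-2\pi$ produces $-\bar r$. Apply Lemma 3 with small $\epsilon$, so that $|r-\bar r|<\Delta/4$ on $[0,T]$.

Afterwards $|\dot r-G(r)|\le\epsilon e^{-t}+3\lambda$, which gives part 1. On $[R,R+\Delta]$ we have $-\frac12(r-R)^2\le G(r)\le-c_0(r-R)^2$ for some $c_0>0$. Hence $R+C(1/t+\sqrt\lambda)$ is an upper barrier for large $C$. Likewise $R+\Delta/(4t)$ is a lower barrier up to time $c/\sqrt\lambda$, for small $c$ and $\epsilon$. ∎

**Lemma 5 (Timer).** *For moderate $t_0\ge2$, there is a design of bounded size, with initial angles in $(-\beta,\beta)$, containing a bus with $|r-R|\le\varepsilon$ on $[1,t_0-\varepsilon]$ and $|r|\le\varepsilon$ for $t\ge t_0+\varepsilon$. All its angles eventually stay within $\varepsilon$ of zero. The same holds with $-R$.*

*Proof.* Add to a latch a leaf with angle $y(t)=-y_0e^{-t/t_0}$, where $y_0=\min\{0.2,\beta/2\}$. Let it act with gain $\lambda'$, and adjust the latch's damping so that

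$$e=\lambda'\big[\sin(y-r)-\tfrac rR\sin(y(t_0)-R)\big]=\lambda'\big[m(t)+O(|r-R|)\big].$$

Here $m(t)=\sin(y(t)-R)-\sin(y(t_0)-R)$ is decreasing, since $\pi<R-y<3\pi/2$. Moreover $|m|\ge c'\varepsilon/t_0$ when $|t-t_0|\ge\varepsilon/2$.

Choose $\lambda'$ small and then $\tau$ small, both moderate, and apply Lemma 4 with $\lambda'$. After time $c\tau/\sqrt{\lambda'}<1$, the driver output is below $\lambda'^2$. The force at $r=R$ is then positive until $t_0-\varepsilon$, which together with Lemma 4 gives the first bound. After $t_0+\varepsilon/2$, the force is at most $-c'\lambda'\varepsilon/(2t_0)$ on $[\varepsilon,R+\Delta]$. So $r$ enters the invariant interval $[-\varepsilon,\varepsilon]$ within time $\varepsilon/2$. Reversing signs gives the case $-R$. ∎

### D. Lossy Pairs

Let $\gamma_0=\min\{\gamma,0.3\}$, $\nu=\sin\gamma_0$ and $h=h_{\gamma_0}$. A *pair* consists of two buses joined by a lossy line. The first is fed by an angle $u$ and the second by a ground:

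$$\begin{aligned}\tau_1\dot x_1&=-d_1x_1+\sin(u-x_1)+a_0h(x_2-x_1),\\ \tau_2\dot x_2&=-d_2x_2-a\sin x_2+h(x_1-x_2).\end{aligned}\tag{4}$$

**Lemma 6 (Pair).** *Let $X\le\pi$ be close to $\pi$, and let $0<U-X<\pi/2$. There are positive constants $d_1,d_2,a,a_0$ for which (4) has a smooth branch of equilibria, defined for $u$ in a neighborhood of $[0,U]$, with these properties.*

1. *It passes through $(0,0)$ at $u=0$ and $(X,X-\pi/2)$ at $u=U$, and $x_1\le X$ along it.*
2. *For $u\le U$, the Jacobian of the right side has positive determinant and diagonal entries $-k_1<0$ and $-k_2\le0$.*
3. *At $u=U$, this Jacobian is $\begin{bmatrix}-k_1&a_0\nu\\-\nu&0\end{bmatrix}$.*

*Proof.* Put $\psi(y)=\nu+d_2y+a\sin y$ and $Y=X-\pi/2$. Determine $d_2,a$ from $\psi(Y)=\cos\gamma_0$ and $\psi'(Y)=\nu$. For $X=\pi$ this gives $d_2=\nu$ and $a=\cos\gamma_0-(1+\pi/2)\nu>0$, so both are positive for nearby $X$.

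We have $\psi'>0$ on $[0,Y]$. The function $V=\psi^2+\psi'^2$ satisfies $V(Y)=1$ and $V'=2\psi'(\nu+d_2y)$. Thus $V>1$ beyond $Y$, and $\psi'$ stays positive up to and including the point where $\psi=1$.

With $\theta=x_1-x_2$, the second equilibrium equation is $\psi(x_2)=\sin(\theta+\gamma_0)$. It determines $x_2$ smoothly for $\theta$ near $[0,\pi/2]$, and

$$k_2=\psi'(x_2)+\cos(\theta+\gamma_0),\qquad dx_1/d\theta=k_2/\psi'(x_2).$$

Clearly $k_2>0$ for $\theta\le\pi/2-\gamma_0$. For larger $\theta$, $k_2=\psi'-\sqrt{1-\psi^2}$ has the sign of $V-1$, which is the sign of $\pi/2-\theta$. So $x_1$ attains its maximum $X$ at $\theta=\pi/2$.

The first equation gives $u=x_1+\arcsin(d_1x_1-a_0h(-\theta))$. Choose $d_1$ so that $u=U$ at $\theta=\pi/2$. For small $a_0$ this is well defined, with $d_1,k_1>0$. The determinant is

$$D=k_1k_2-a_0h'(\theta)h'(-\theta).$$

Since $h'(\pm\pi/2)=\mp\nu$, the second term is positive near $\theta=\pi/2$. On the rest of $[0,\pi/2]$ the first term dominates for small $a_0$. Finally $du/d\theta=D/(\psi'\cos(u-x_1))>0$, so $u$ parametrizes the branch. ∎

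### E. Resonator Banks

Fix $X<\pi$ close to $\pi$. A *resonator* is a pair with $U=\pi$ and time constants given by

$$k_1/\tau_1=2\mu,\qquad a_0\nu^2/(\tau_1\tau_2)=\mu^2+\omega_k^2.$$

At $u=\pi$, its transfer function from $u$ to $x_1$ is a positive multiple of $s/((s+\mu)^2+\omega_k^2)$. Only positive combinations of these are available, but they suffice. Below, $\|\cdot\|$ is the induced $L^\infty$ norm and a hat denotes the Laplace transform.

**Lemma 7 (Echo Synthesis).** *Let $P,\omega\ge1$ and $\epsilon$ be moderate. Let $\Phi$ be smooth and supported in $(0,2P)$, with derivatives up to order five bounded by a power of $N$. There are moderate $M,\mu,B,\omega_k,c_k>0$ such that*

$$K(s)=\sum_{k=1}^M\frac{c_ks}{(s+\mu)^2+\omega_k^2}-B\quad\text{satisfies}\quad\Big\|\frac{s^2K(s)}{(s+\omega)^4}-s^3\hat\Phi(s)\Big\|\le\epsilon.$$

*Proof.* Let $\Psi=(\frac{d}{dt}+\omega)^4\Phi$ and $B=1+3\|\Psi\|_{L^1}+3\|\Psi'\|_{L^1}$. For $\mu\le1/(2P)$ and $H\ge2P$, put

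$$\omega_k=\frac{k\pi}{H},\qquad c_k=\frac2H\Big(B+\int(e^{\mu t}\Psi)'\cos\omega_kt\,dt\Big)\in\Big[\frac2H,\frac{4B}H\Big].$$

Then $\sum_k(c_k/\omega_k)\sin\omega_kt$ is the sine series of $e^{\mu t}\Psi+B(1-t/H)$ on $(0,H)$. This function is bounded by $2B$, and truncation at $M$ has $L^2(0,H)$ error $O(B\sqrt{H/M})$. Choosing $H$ and then $M$ large, we obtain

$$e^{-\mu t}\sum_{k\le M}\frac{c_k}{\omega_k}\sin\omega_kt=\Psi+Be^{-\mu t}+f,\qquad\|f\|_{L^1(0,\infty)}\le\epsilon/16.$$

Therefore $K=s\hat\Psi-B\mu/(s+\mu)+s\hat f$. Since $\|s/(s+c)\|\le2$ for all $c>0$, the error is at most $4B\mu+8\|f\|_{L^1}$. As $B$ does not depend on $\mu$, we can fix $\mu\le\epsilon/(8B)$ at the outset. ∎

## IV. The Interconnection of Subsystems

### A. A Boolean Network and Its Pulse Code

Consider neurons $0,\dots,N-1$. Neuron $i$ has a set $I(i)$ of at most three inputs, not containing $0$. It fires at step $m+1$ exactly when two of its inputs fired at step $m$. We only consider runs in which no neuron ever has three firing inputs. Neurons $0,1,2$ have inputs $\{1,2\}$ and always fire, and no other neuron has both $1$ and $2$ as inputs. The run *dies out* if at some step, and hence at all later steps, only these three fire.

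**Lemma 8.** *Deciding whether such a run dies out is PSPACE-hard.*

*Proof.* Acceptance by a deterministic linear bounded automaton is PSPACE-complete [16]. Let rejecting configurations repeat forever. Encode each tape cell, including any head state, with one bit per possible value. Each bit of the next configuration is an OR of mutually exclusive ANDs, each using one bit from the cell and one from each neighbor.

Build this map from two-input gates, pad it with copies into layers, and feed the last layer into the first. Initially only the layer holding the starting configuration is active. AND, OR and copy gates use the input sets $\{i,j\}$, $\{1,i,j\}$ and $\{1,i\}$. Give the bits of accepting states no inputs. On acceptance, one cell becomes all zero, and this spreads over the tape. Otherwise some gate fires at every step. ∎

Fix a smooth probability density $\vartheta$ supported in $(0,10^{-4})$. Fix a smooth $\chi$ supported in $(0,1)$ with $\int\chi=1$ and $\int t\chi=\int t^2\chi=0$. Take an integer $L\ge400\|\chi\|_\infty$ and let $\chi_L(t)=\chi(t/L)/L$. Define time slots

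$$\ell_\alpha=(L+5)\big(\alpha+13N^2\alpha^2+(13N^2)^2\alpha^3\big),\qquad\alpha=1,\dots,2N.$$

A sum of three slots determines the first three power sums of their indices. It therefore determines the indices as a multiset.

At step $m$, neuron $i$ uses the slot $\ell_{i,m}$ with index $2i+1+(m\bmod2)$. Put $P=10\ell_{2N}$ and $T_{ij}^m=P+\ell_{i,m+1}-\ell_{j,m}$, and define

$$E_0(t)=0.3\sum_{m=0}^1\sum_i\Big[\vartheta(t-T_{i0}^m)-4\vartheta(t-T_{i0}^m-1)+\sum_{j\in I(i)}\vartheta(t-T_{ij}^m+\tfrac12)\Big].\tag{5}$$

The terms from neuron $0$ will time the edges of every pulse. The other terms carry data and arrive earlier.

The kernel $E=E_0-E_0*\chi_L$ has three vanishing moments. Hence $E=\Phi'''$ with $\Phi$ as in Lemma 7. Fix the bank given by that lemma for $\omega=N$ and $\epsilon=1/(100P)$.

### B. The Hub

The complete design is the following tree, with grounds and the internal buses of pairs and timers omitted.

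```
driver — supply latch — hub — relay — input bus — timers
                         |
                     resonators
```

The *supply* is a latch $r$ with $\tau=1/\kappa$. It feeds the *hub*, a pair with $(U,X)=(R,\pi)$. The hub's first angle $x_H$ feeds all resonators. We call the hub and resonators together the *core*.

Start with hub time constants $\tau_1^0=k_1/(2\omega)$ and $\tau_2^0=a_0\nu^2/(\tau_1^0\omega^2)$, where $k_1$ is evaluated at $r=R$. Their ratio is constant. By Lemma 6, we can therefore fix a constant $\Delta$ such that the core has a branch of exponentially stable equilibria for $r\in[-\Delta,R+\Delta]$. Here we use that $x_H\le\pi$ even when $r>R$.

Next make three changes, each of size $O^*(\kappa)$.

- Let resonator $k$ act back on $x_H$ with gain proportional to $\kappa c_k$. Normalize so that the linearized total force is $(\kappa\tau_1^0/\omega)K(s)$, plus a constant, applied to $x_H-\pi$.
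- Correct the hub's damping $d_1$ so that the equilibrium at $r=R$ does not move. Let $-k$ be the resulting coefficient of $x_H-\pi$ in its linearized equation, apart from the term in $K$.
- With $\sigma=\frac32\kappa\omega$, set $\tau_1=k/(2\omega-\sigma)$ and $\tau_2=a_0\nu^2/(\tau_1(\omega-\sigma)^2)$. Adjust the hub's $d_2$ and $a$ so that $k_2=\sigma\tau_2$, again without moving the equilibrium.

Apart from the feedback through $K$, the hub's transfer function from force to angle is now

$$\Big(\tau_1s+k+\frac{a_0\nu^2}{\tau_2(s+\sigma)}\Big)^{-1}=\frac{s+\sigma}{\tau_1(s+\omega)^2}.\tag{6}$$

The *relay* is a bus $x_g$ that acts on $x_H$ with gain $\varepsilon\omega\tau_1/\kappa$. Put $z=-\sin x_g$ and $q=(x_H-\pi)/\varepsilon$. Define signals $z_1,z_2\in[-1,1]$, starting at zero, and $Q$ by

$$\dot z_1=\omega(z-z_1),\qquad\dot z_2=\omega(z_1-z_2),\qquad Q=\frac{z_1-z_2}\kappa+\frac32z_2.\tag{7}$$

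All core angles start at zero.

**Lemma 9 (Hub Response).** *The core always stays within $O^*(\kappa)$ of its equilibrium branch. There is a moderate $t_s$ such that, whenever $|r-R|\le\varepsilon^2$ on $[t-t_s,t]$,*

$$|q-Q-E*z|(t)\le\frac1{50P}.\tag{8}$$

*Proof.* Before the three changes, the core Jacobian $J(r)$ is block triangular, with the hub driving independent resonators. Its $2\times2$ blocks have negative traces and positive determinants of moderate size. Thus $\|e^{Jt}\|\le M_1e^{-t/M_1}$ for a moderate $M_1$ independent of $\kappa$ and $r$. The solution $\Pi(r)$ of $J^\top\Pi+\Pi J=-I$, its inverse and its derivative are polynomially bounded.

We use the usual argument for slowly varying systems [17, Sec. 9.6]. Since $|\dot r|\le3\kappa$, the deviation $\xi$ from the branch satisfies

$$\tfrac{d}{dt}(\xi^\top\Pi\xi)\le-|\xi|^2+M_2(|\xi|^3+\kappa|\xi|)\qquad(|\xi|\le1),$$

with $M_2$ moderate and independent of $\kappa$. This proves the first claim.

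When $|r-R|\le\varepsilon^2$, measure $\xi$ from the equilibrium at $R$. The three changes vanish there, so the same function has derivative at most $-\frac12|\xi|^2+O^*(\varepsilon)|\xi|$. After a moderate time $|\xi|=O^*(\varepsilon)$, and the linearization holds with residual $O^*(\varepsilon^2)$. After a further moderate time its transient is also $O^*(\varepsilon^2)$.

By (7), $Q=\frac{\omega(s+\sigma)}{\kappa(s+\omega)^2}z$. By (6), the linear response is therefore

$$q=Q+\frac{\kappa\tau_1^0}{\omega\tau_1}\,\frac{(s+\sigma)K(s)}{(s+\omega)^2}\,q.$$

The last operator has norm $O^*(\kappa)$, and $Q=O(1/\kappa)$. The Neumann series gives

$$q=Q+\frac{s^2K(s)}{(s+\omega)^4}z+O^*(\kappa),$$

and Lemma 7 yields (8). ∎

### C. The Relay

The relay is fed by the hub and by an *input bus* $x_c=-\varepsilon S(t)$. We construct this bus below, with $|x_c|=O^*(\varepsilon)$ at all times. With $\zeta=\kappa^3$, let

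$$\tfrac1{10}\varepsilon\zeta^2\dot x_g=-\varepsilon\zeta x_g+\sin(x_H-x_g)+\sin(x_c-x_g),\qquad x_g(0)=0.\tag{9}$$

At $x_g=\pm\pi/2$, the two lines push outward by at most $1-\cos x_c=O^*(\varepsilon^2)$. Hence $|x_g|\le\pi/2$ always.

While (8) holds, $\phi=-x_g$ satisfies

$$\tfrac1{10}\zeta^2\dot\phi=(q+S)\cos\phi-\zeta\phi+O^*(\varepsilon).$$

If $q+S\ge0.02$, the right side is at least $\zeta/2$ wherever $z=\sin\phi\le1-\zeta$. This gives the following property and its mirror image.

**(R)** While $q+S\ge0.02$, the output $z$ reaches $[1-\zeta,1]$ within time $\zeta$ and stays there.

Write $q+S=Q+w$, so that $|w-E*z-S|\le1/(50P)$. Call the relay *off* if $z\le-1+\zeta$ and $z_1,z_2\le-1+2\zeta$. Define *on* symmetrically.

**Lemma 10 (Switching).** *While (8) holds, the following statements and their mirror images are true.*

1. *An off relay stays off while $w\le1.4$.*
2. *Suppose the relay is off at $t_0$, that $w\ge-1.4$ on $[t_0,t_0+0.1]$, and that $w\ge1.6$ on $[t_0+10^{-4},t_0+0.1]$. Then it is on at $t_0+0.1$. On this interval $z$ is within $O^*(\kappa)$ in $L^1$ of a step from $-1$ to $1$ at some $t_*\in[t_0,t_0+0.01]$.*

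*Proof.* An off relay has $|Q+1.5|\le0.01$, so part 1 follows from (R).

For part 2, (7) gives

$$\dot z_2=\kappa\omega\big(Q-\tfrac32z_2\big),\qquad\dot Q=\omega\big[(\tfrac1\kappa-\tfrac32)(z-z_1)+\tfrac32z-Q\big].$$

Let $t_*$ be the first time at which either $Q\ge1.45$, or $t\ge t_0+10^{-4}$ and $Q\ge-1.55$. Before $t_*$, we have $\dot z_2\le3\kappa\omega$ during the first $10^{-4}$ time units and $\dot z_2\le-0.05\kappa\omega$ afterwards. Since $z_2\ge-1$, this forces $t_*\le t_0+62\cdot10^{-4}$.

Up to $t_*$ we also have $z_2+1=O^*(\kappa)$ and $z_1\le z_2+3\kappa$. Integrating $z=z_1+\dot z_1/\omega$ gives $\int_{t_0}^{t_*}|z+1|\,dt=O^*(\kappa)$.

During $[t_*,t_*+\zeta]$, $Q$ changes by $O(\omega\kappa^2)<0.01$. In either case defining $t_*$, we thus have $Q+w\ge0.04$, and (R) gives $z\ge1-\zeta$. As long as this persists, $\dot Q\ge\omega(1.49-Q)$. So $Q$ stays above $1.44$ in the first case and above $-1.56$ in the second, and (R) keeps $z\ge1-\zeta$.

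The relay is on after a further time $O(\omega^{-1}\log(1/\zeta))=O(N^{-1}\log N)$. ∎

### D. Simulation

An *ideal frame $m$* with origin $o_m$ consists of one pulse for each neuron $i$ that fires at step $m$. The ends of this pulse are within $0.01$ of $o_m+\ell_{i,m}$ and $o_m+\ell_{i,m}+1$. An ideal signal equals $1$ on pulses and $-1$ elsewhere.

Choose a moderate $t_1\ge t_s+3P+T/\kappa$ with $C/(\kappa t_1)\le\varepsilon^2/2$, where $T,C$ come from Lemma 4. Let $z^0$ be the ideal signal of frame $0$, with exact endpoints and origin $4t_1$. Define a target input $\bar S$ as follows. It equals $-3/\kappa$ until $3t_1$, rises linearly to zero in one time unit, and afterwards equals $E*(z^0+1)$.

The variation and Lipschitz constant of $\bar S$ are $O(1/\kappa)$, and $\bar S$ is eventually zero. Approximate it by a staircase that ends at zero and has jumps $\pm10^{-3}\sin R$. Assign to each jump a timer $r_j$ of the appropriate sign, and let

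$$\varepsilon\dot x_c=-x_c+10^{-3}\varepsilon\sum_j\sin(r_j-x_c),\qquad x_c(0)=0.$$

There are $O(1/\kappa)$ timers, so $|x_c|=O^*(\varepsilon)$ always. The jumps are separated by much more than $\varepsilon$, so only one timer switches at a time. By Lemma 5, $|S-\bar S|\le0.01$ for $t\ge2$.

**Lemma 11 (Simulation).** *Suppose $|r-R|\le\varepsilon^2$ from time $t_1$ on. For as long as this holds, the relay emits frames $1,2,\dots$ with $|o_{m+1}-o_m-P|\le0.01$. After time $3t_1$, $z$ differs from their ideal signal by $O^*(\kappa)$ in $L^1$ on each unit interval.*

*Proof.* From time $2t_1$, (8) holds and gives $|q|\le3/\kappa-1$. The input forces the relay off and holds it off for longer than the support of $E$. Since $\int E=0$, all earlier echoes disappear. The relay stays off as $\bar S$ rises to zero, and then receives the echoes of frame $0$ as though it had emitted that frame.

Suppose frame $m$ has been emitted. Group the terms of (5) by their source slot $\alpha'$ and target slot $\alpha$. These differ, because they have opposite parity. A pulse in slot $\alpha''$ produces, through such a group, an echo supported in

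$$o_m+P+\ell_\alpha-\ell_{\alpha'}+\ell_{\alpha''}+[-1,L+3].$$

Any two of these windows are equal or disjoint, and windows from different frames are disjoint. Call an echo *intended* if $\alpha''=\alpha'$.

Suppose an unintended echo $(\alpha,\alpha',\alpha'')$ shares its window with an echo $(\tilde\alpha,\tilde\alpha',\tilde\alpha'')$. The triple-sum property gives $\{\alpha,\alpha'',\tilde\alpha'\}=\{\tilde\alpha,\tilde\alpha'',\alpha'\}$ as multisets. Since $\alpha'\notin\{\alpha,\alpha''\}$, we get $\tilde\alpha'=\alpha'$ and $\{\tilde\alpha,\tilde\alpha''\}=\{\alpha,\alpha''\}$. Such a window therefore contains at most two echoes, both unintended. An intended window contains at most three.

The terms involving $\chi_L$ thus contribute at most $0.03$. Including all other errors, $w$ is within $0.1$ of the response of $E_0$ to the ideal pulses. Each echo in that response is at most $0.6$. In unintended windows $w\le1.3$, so the relay stays off.

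Define $o_{m+1}$ as the start of neuron $0$'s pulse in frame $m$, plus $P-\ell_{0,m}$. In the intended window of neuron $i$, measure time from $o_{m+1}+\ell_{i,m+1}$.

- Each firing input contributes $0.6$ on an interval with ends within $0.03$ of $\pm\frac12$.
- Neuron $0$ contributes $0.6$ starting at time $0$, and $-2.4$ starting at time $1$. Each contribution reaches full size within $10^{-4}$ and lasts $1\pm0.03$.

If fewer than two inputs fired, then $w\le1.3$ throughout. If two fired, Lemma 10 switches the relay on with an edge in $[0,0.01]$, and off with an edge in $[1,1.01]$. This is frame $m+1$. Both edges of every pulse are timed from the same earlier edge, so relative timing errors do not accumulate. ∎

## V. Recovery from the Boolean Computation

It remains to make the supply depend on the computation. Pulses raise the mean angle of the hub, which helps the supply remain slipped. We calibrate the supply so that four pulses per frame hold it and three do not.

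*Proof of hardness in Theorem 1.* Put $\bar q=\frac32(-1+7/P)$. Let the hub act on the supply with gain $\lambda$, and adjust the supply's damping so that in (3)

$$e=\lambda\big[\sin(x_H-r)-\tfrac rR\sin(\pi+\varepsilon\bar q-R)\big].$$

Then $|e|\le3\lambda$ always, so Lemma 4 applies. Put $t_2=c/(\kappa\sqrt\lambda)$. For small $\lambda$ we have $t_2\ge5t_1$, and

- $r\le R+\varepsilon^2$ for all $t\ge t_1$;- $r>R$ on $[t_1,t_2]$;
- the driver output is below $\lambda^2$ after $t_2$.

Until $r$ first falls to $R-\varepsilon^2$, Lemma 11 applies. Since $\cos(R-\pi)=d_0$, during that period and after $t_2$ we have

$$\kappa^{-1}\dot r=G(r)+\lambda\varepsilon\big[d_0(q-\bar q)+O^*(\varepsilon)\big].\tag{10}$$

Average over an interval of length $W=\kappa^{-2}$. By (7) and $\int E=0$, the means of $Q-\frac32z$ and $E*z$ are $O^*(\kappa)$. Up to $O^*(\kappa)$, the integral of $z+1$ over a frame is at least $7.84$ if it has four or more pulses, and at most $6.12$ if it has three. By (8), the mean of $q-\bar q$ is therefore at least $1/P$ while the run is alive. It is at most $-1/P$ after the run dies out.

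*The run never dies out.* In the region $|r-R|\le\sqrt\lambda$ we have $|\dot r|\le\lambda$, because $\kappa$ is small. Consider a time $t\ge t_2$ with $r(t)\ge R-\lambda W$.

If $r(t)\ge R$, then $r\ge R-\lambda W$ on $[t,t+W]$. Otherwise $|r-R|\le2\lambda W$ on that interval, so $G(r)\ge-2\lambda^2W^2$. The positive mean of the other term in (10) is of order $\lambda\varepsilon/P$ and dominates, so $r(t+W)>r(t)$.

By induction, $r\ge R-2\lambda W>R-\varepsilon^2$ forever after $t_2$. The proof of Lemma 1 shows that $\mathcal C$ is invariant under forces smaller than $r_0\min_kd_k$. Hence no perturbed trajectory ever visits $\mathcal C$, and the instance fails.

*The run dies out.* Since $G\le0$, (10) eventually lowers $r$ by a fixed positive amount on every interval of length $W$. Thus $r$ reaches $R-\varepsilon^2$.

On $[\varepsilon^2,R-\varepsilon^2]$ we have $G\le-c'\varepsilon^4$, which dominates $e$ whatever the relay does. So eventually $|r|\le\varepsilon^2$. By Lemma 9, the core is then within $O^*(\kappa)$ of zero. The drivers, timers and input bus are eventually small as well. Since $|x_g|\le\pi/2$, equation (9) brings the relay within $O^*(\kappa)$ of zero. Every perturbed trajectory visits $\mathcal C$, and the instance recovers.

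The design has bounded depth and moderate size and parameters. Its only nonzero initial angles belong to the drivers and the decaying timer leaves, and they lie in $(-\beta,\beta)$. Apart from fixed constants, its data are elementary expressions and the integrals in Lemma 7. They can be computed to any inverse-polynomial accuracy in polynomial time. Lemmas 2 and 8 complete the reduction. ∎

## VI. Conclusion

This paper finds where transient stability assessment becomes hard for unloaded, constant-voltage angle-droop networks with $r/x\le\rho$ and $\rho>0$. Up to an angle displacement of $\arctan(1/\rho)$, any positive damping guarantees recovery. Beyond it, assessment is PSPACE-complete even on radial networks of bounded depth. Unless standard complexity classes collapse, every efficiently checkable certificate must therefore miss some robustly stable states. Whether hardness persists on radial networks of bounded degree, or with one common $r/x$ ratio, is not settled here.

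## VII. Appendix

### A. Membership in PSPACE

Line forces are bounded and damping is positive. So all perturbed trajectories remain in a cube of radius polynomial in $n$ and $\Lambda$. The vector field and its Lipschitz constant are polynomially bounded there.

Run Euler's method with an inverse-polynomial step, rounding to a sufficiently fine inverse-polynomial grid. Its piecewise linear interpolation is itself a perturbed trajectory. Under the promise, it visits $\mathcal C$ exactly when the instance recovers. The grid has at most exponentially many points, so the iteration repeats within exponentially many steps. Storing the current point and a counter, and testing each segment against $\mathcal C$, takes polynomial space.

### B. Lossless Networks

For $\rho=0$, the right side of (2) is $-\nabla U$, where

$$U(x)=\tfrac12\sum_kd_kx_k^2+\sum_{l=\{k,j\}}b_l\big(1-\cos(x_k-x_j)\big)\ge0.$$

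Compute the Euler trajectory with force error at most $1/(8n\Lambda^3)$. Along it, $\dot U\le-3/(16\Lambda^3)$ whenever $\|\nabla U\|_\infty\ge1/(2\Lambda)$. Since $U(x^0)$ is polynomially bounded, polynomially many steps reach a point where $\|\nabla U\|_\infty\le1/\Lambda$ can be verified. Remaining at that point forever is an admissible perturbation. The instance therefore recovers exactly when the computed path has visited $\mathcal C$.
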